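# A Short Convergence Proof for Bregman Proximal Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Lau and Liu (2022) for the Bregman–Moreau unadjusted mirror-Langevin algorithm. The existing proof imports a theorem of Li, Tao, Vempala and Wibisono, which rests on five lemmas and a general theorem of mean-square analysis. We replace all of this by a moment bound for the target and one induction. The constants are explicit, and neither the rate, the step-size range nor the bias is worse than before. We also clarify two points in the statement. Relative convexity and smoothness must be understood in the sense of Li et al., as in the original proof, because the theorem is otherwise false. The constant in the smoothing bias is infinite under the stated assumptions, and we supply a finite substitute.

## 1 Introduction

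Mirror-Langevin algorithms adapt Langevin Monte Carlo (LMC) to the geometry of a target distribution. The price is a noise covariance that depends on the current position. A step of size $\gamma$ then makes an $L^2$ error of order $\gamma$, and the chain needs about $1/\gamma$ steps to forget it. Adding up these errors gives a bias that does not vanish with $\gamma$. The known remedy is to estimate weak and strong local errors separately and combine them through a general local-to-global theorem. This paper shows that a direct computation is enough.

### 1.1 Mirror-Langevin Monte Carlo for Composite Potentials

Let $\pi\propto e^{-f-g}$ on $\mathbb R^d$, where $f$ and $g$ are convex and only $f$ need be differentiable. Lau and Liu (2022) replace $g$ by a Bregman–Moreau envelope with parameter $\lambda>0$ and Legendre function $\psi$. This gives a surrogate potential $V$ and a surrogate target $\pi_\lambda\propto e^{-V}$, which they denote by $U_\lambda^\psi$ and $\pi_\lambda^\psi$. Given another Legendre function $\varphi$, their Bregman–Moreau unadjusted mirror-Langevin algorithm (BMUMLA) is

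$$x_{k+1}=\nabla\varphi^*\Big(\nabla\varphi(x_k)-\gamma\nabla V(x_k)+\sqrt{2\gamma}\,[\nabla^2\varphi(x_k)]^{1/2}\xi_k\Big),\tag{1}$$

with independent standard Gaussian vectors $\xi_k$. Let $\mu_k$ be the law of $x_k$.

Their main result, Theorem 4.2, involves a convexity constant $\alpha$, a smoothness constant $\beta$ and a self-concordance constant $M<\alpha/2$. It states that for $0<\gamma\le\gamma_{\max}$,

$$\mathsf W_{2,\varphi}(\mu_k,\pi_\lambda)\le\sqrt2\,e^{-(\alpha-2M)\gamma k}\,\mathsf W_{2,\varphi}(\mu_0,\pi_\lambda)+C\sqrt{2\gamma},\tag{2}$$

where the constants come from Li et al. (2022) and are abbreviated as

$$\gamma_{\max}=\mathcal O\Big(\frac{(\alpha-2M)^2}{\beta^2(1+8M)^2}\Big),\qquad C=\mathcal O\Big(\frac{\beta(1+8M)\sqrt d}{\alpha-2M}\Big).$$

For Lipschitz $g$ and $\rho$-strongly convex $\psi$, it also states that

$$\mathsf W_{2,\varphi}(\mu_k,\pi)\le\sqrt2\,e^{-(\alpha-2M)\gamma k}\,\mathsf W_{2,\varphi}(\mu_0,\pi)+C\sqrt{2\gamma}+\big(1+\sqrt2\,e^{-(\alpha-2M)\gamma k}\big)\frac{\eta\lambda}{\rho}\|g\|_{\rm Lip}^2,\tag{3}$$

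where $\eta=\sup_{x,x'}\|\nabla\varphi(x)-\nabla\varphi(x')\|^2$.

### 1.2 Contributions

Theorem 4.1 proves (2) and (3) with prefactor $1$ in place of $\sqrt2$, with rate $\alpha-M$ in place of $\alpha-2M$, and for every $M<\alpha$. Remark 3.3 explains how the hypotheses must be read.

The complete proof is in Appendices A.1 and A.2. It needs no contraction or deviation estimate for the diffusion, no local weak error, no separate moment bound for the iterates and no local-to-global theorem. From stochastic analysis it uses only the Itô isometry and the standard criterion for a measure to be invariant.

Two complements are not needed for this proof. Proposition 4.3 replaces $\eta$ by a finite constant. Proposition 4.4 makes $C$ independent of $\mu_0$ for smaller step sizes.

### 1.3 Related Work

#### 1.3.1 Mean-Square Analysis

Lau and Liu obtain (2) by citing Li et al. (2022, Theorem 3.1). That paper proves contraction of the diffusion, a deviation bound, a growth bound, and local weak and strong error bounds (Lemmas 4.2–4.6 of its arXiv version). It then applies the framework of Li, Zha and Tao (2021). Altschuler and Chewi (2024, Theorem 1.1) give a brief proof of such a framework. To apply it, one must still check four hypotheses and control the local errors under the laws of the iterates. Tong et al. (2026) extend the result of Li et al. to stochastic gradients.

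#### 1.3.2 Coupling with a Stationary Diffusion

Comparison with a stationary diffusion is standard for Euclidean LMC (Dalalyan, 2017; Durmus and Moulines, 2019). Sanz-Serna and Zygalakis (2021) develop it systematically for additive noise.

The closest argument to ours is that of Zhang et al. (2020). We borrow their coupling, their three-term splitting of the error and their estimate of stationary increments. Their recursion has an additive term of order $\gamma$, so their bias does not vanish. We keep that contribution inside the squared norm and evaluate the recursion at an upper bound that is at least as large as a stationary increment. Its cost then drops to order $\gamma^{3/2}$. Dalalyan and Karagulyan (2019) use orthogonality in a similar way for noisy gradients.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The least Lipschitz constant of $g$ is $\|g\|_{\rm Lip}$. The image of a measure $\mu$ under a map $T$ is $T_\sharp\mu$. We set $\infty\cdot0=0$.

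## 2 Preliminaries

Let $\varphi$ be a Legendre function, that is, a closed proper convex function that is essentially smooth and essentially strictly convex. Put $\mathcal X=\operatorname{int}\operatorname{dom}\varphi$. If $\varphi$ is supercoercive, meaning $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then its conjugate $\varphi^*$ is finite everywhere. In that case $\nabla\varphi\colon\mathcal X\to\mathbb R^d$ is a homeomorphism with inverse $\nabla\varphi^*$ (Rockafellar, 1970, Theorem 26.5).

**Definition 2.1** (Bregman–Moreau envelopes; see Bauschke et al., 2018). For a Legendre function $\psi$, let $D_\psi(x,z)=\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle$ if $z\in\operatorname{int}\operatorname{dom}\psi$, and $+\infty$ otherwise. The left and right envelopes of $g$ at $x$ are

$$\inf_z\{g(z)+\lambda^{-1}D_\psi(z,x)\}\qquad\text{and}\qquad\inf_z\{g(z)+\lambda^{-1}D_\psi(x,z)\}.$$

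We write $g_\lambda$ for either one and set $V=f+g_\lambda$.

**Definition 2.2** (Modified Wasserstein distance). For probability measures on $\mathcal X$,

$$\mathsf W_{2,\varphi}(\mu,\mu')=\inf_{x\sim\mu,\ x'\sim\mu'}\|\nabla\varphi(x)-\nabla\varphi(x')\|_{L^2}.$$

This is the usual distance $\mathsf W_2$ between $(\nabla\varphi)_\sharp\mu$ and $(\nabla\varphi)_\sharp\mu'$.

**Fact 2.3** (Invariance criterion; Echeverría, 1982; Ethier and Kurtz, 1986, Theorem 4.9.17 and Section 5.3). Let $b\colon\mathbb R^d\to\mathbb R^d$ and $\sigma\colon\mathbb R^d\to\mathbb R^{d\times d}$ be Lipschitz, and let $B$ be a Brownian motion independent of $Z_0$. Then

$$\mathrm dZ_t=-b(Z_t)\,\mathrm dt+\sqrt2\,\sigma(Z_t)\,\mathrm dB_t\tag{4}$$

has a unique strong solution. Put $\mathcal Lh=-\langle b,\nabla h\rangle+\operatorname{tr}(\sigma\sigma^\top\nabla^2h)$. If $Z_0\sim\nu$ and $\int\mathcal Lh\,\mathrm d\nu=0$ for all $h\in C_c^\infty(\mathbb R^d)$, then $Z_t\sim\nu$ for all $t\ge0$.

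## 3 The Bregman Proximal LMC Algorithm

### 3.1 Assumptions

**Assumption 3.1.** The function $\varphi$ is Legendre, supercoercive and $C^2$ on $\mathcal X$ with positive definite Hessian. For some $M\ge0$ and all $x,x'\in\mathcal X$,

$$\big\|[\nabla^2\varphi(x)]^{1/2}-[\nabla^2\varphi(x')]^{1/2}\big\|\le\sqrt M\,\|\nabla\varphi(x)-\nabla\varphi(x')\|.$$

**Assumption 3.2.** For some $0<\alpha\le\beta$:

(i) $\operatorname{int}\operatorname{dom}\psi=\mathcal X$, and $V$ is differentiable on $\mathcal X$;

(ii) $V-\alpha\varphi$ is convex on $\mathcal X$;

(iii) for all $x,x'\in\mathcal X$,

$$\begin{aligned}\langle\nabla V(x)-\nabla V(x'),\nabla\varphi(x)-\nabla\varphi(x')\rangle&\ge\alpha\|\nabla\varphi(x)-\nabla\varphi(x')\|^2,\\ \|\nabla V(x)-\nabla V(x')\|&\le\beta\|\nabla\varphi(x)-\nabla\varphi(x')\|.\end{aligned}$$

**Remark 3.3.** Assumptions 3.1 and 3.2(ii) are among those of Lau and Liu. Part (i) is needed for (1) and (2) to be defined.

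Part (iii) consists of conditions (A2) and (A3) of Li et al. (2022). Lau and Liu record these conditions in their Remark 3.9, and their proof depends on them. That remark deduces them from the convexity of $V-\alpha\varphi$ and $\beta\varphi-V$. The deduction is valid in one dimension and for separable $V$ and $\varphi$, but not in general (Zhang et al., 2020, Section 2.1). Appendix B.1 shows that **(2) is false under the two convexity conditions alone**, whatever the values of $\gamma_{\max}$ and $C$. We therefore list (iii) explicitly.

### 3.2 The Dual Space and Related Properties

Put

$$b=\nabla V\circ\nabla\varphi^*,\qquad\sigma=[\nabla^2\varphi]^{1/2}\circ\nabla\varphi^*,\qquad y_k=\nabla\varphi(x_k).$$

Then (1) reads $y_{k+1}=y_k-\gamma b(y_k)+\sqrt{2\gamma}\,\sigma(y_k)\xi_k$. For all $y,z\in\mathbb R^d$, the assumptions give

$$\langle b(y)-b(z),y-z\rangle\ge\alpha\|y-z\|^2,\quad\|b(y)-b(z)\|\le\beta\|y-z\|,\quad\|\sigma(y)-\sigma(z)\|\le\sqrt M\|y-z\|.\tag{5}$$

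The map $y\mapsto y-\alpha\beta^{-2}b(y)$ is a strict contraction, so $b$ has a unique zero $y_*$. Hence the convex function $V$ has the unique minimizer $x_*=\nabla\varphi^*(y_*)$ in $\mathcal X$ and grows at least linearly. Thus $\pi_\lambda$ is a well-defined probability measure on $\mathcal X$. For $M<\alpha$, set

$$\nu=(\nabla\varphi)_\sharp\pi_\lambda,\qquad\kappa=\alpha-M,\qquad s=\frac{\|\sigma(y_*)\|}{1-\sqrt{M/\alpha}}.$$

Note that $\|\sigma(y_*)\|^2=\operatorname{tr}\nabla^2\varphi(x_*)$.

**Proposition 3.4.** *Let Assumptions 3.1 and 3.2 hold with $M<\alpha$. Then $\nu$ is invariant for (4), and*

$$\alpha\int\|y-y_*\|^2\,\mathrm d\nu(y)\le s^2,\qquad\int\|\sigma\|^2\,\mathrm d\nu\le s^2.$$

The proofs are collected in the appendices.

## 4 Convergence Analysis

Write $r_0=\mathsf W_{2,\varphi}(\mu_0,\pi_\lambda)$.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold with $M<\alpha$. The following hold for every $\mu_0$ and every $k\ge0$.*

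*(a) If $0<\gamma\le\kappa/\beta^2$, then*

$$\mathsf W_{2,\varphi}(\mu_k,\pi_\lambda)\le\Big(1-\kappa\gamma+\frac{\beta^2\gamma^2}2\Big)^kr_0+\frac{20\beta s}{\kappa}\sqrt\gamma.$$

*(b) Let $\gamma_{\max}=\min\{1,\kappa\}/\beta^2$ and $C=\beta(20s+r_0)/(\sqrt2\,\kappa)$. If $0<\gamma\le\gamma_{\max}$, then*

$$\mathsf W_{2,\varphi}(\mu_k,\pi_\lambda)\le e^{-\kappa\gamma k}\,\mathsf W_{2,\varphi}(\mu_0,\pi_\lambda)+C\sqrt{2\gamma}.$$

*(c) In the setting of (b), let $g$ be Lipschitz and $\psi$ be $\rho$-strongly convex. Let $\pi(\mathcal X)=1$, so that distances to $\pi$ are defined. Then*

$$\mathsf W_{2,\varphi}(\mu_k,\pi)\le e^{-\kappa\gamma k}\,\mathsf W_{2,\varphi}(\mu_0,\pi)+C\sqrt{2\gamma}+\big(1+e^{-\kappa\gamma k}\big)\frac{\eta\lambda}\rho\|g\|_{\rm Lip}^2.$$

Since $\kappa\ge\alpha-2M$, parts (b) and (c) imply (2) and (3).

**Remark 4.2** (Comparison of constants). The $\mathcal O$ notation in Section 1.1 abbreviates explicit formulas in Li et al. (2022, Section 4.3). Their $C$ also depends on $\mu_0$. They count $\operatorname{tr}\nabla^2\varphi(x_*)$ and the second moments of $y_0$ and $\nu$ as $\mathcal O(d)$.

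For $M<\alpha/2$ we have $s\le(2+\sqrt2)\|\sigma(y_*)\|$. Under the same convention, our constant therefore satisfies

$$C\le\frac\beta\kappa\big(49\|\sigma(y_*)\|+r_0\big)=\mathcal O\Big(\frac{\beta\sqrt d}{\alpha}\Big).$$

Their explicit constant is at least $62\beta(\|\sigma(y_*)\|+r_0)/\kappa$, and their explicit maximal step size is at most $\min\{1,\kappa^2\}/\beta^2$. Nothing is lost in either constant.

Because $\nabla\varphi$ maps $\mathcal X$ onto $\mathbb R^d$, we always have $\eta=\infty$. Inequality (3) as stated thus carries no information for nonconstant $g$. The next result gives the intended $\mathcal O(\lambda)$ smoothing bias with a finite constant.

**Proposition 4.3.** *Under the hypotheses of Theorem 4.1(c), put $\eta_0=2s/(\sqrt\alpha-\sqrt M)$. Then*

$$\mathsf W_{2,\varphi}(\pi_\lambda,\pi)\le\eta_0\big(e^{\lambda\|g\|_{\rm Lip}^2/(2\rho)}-1\big).$$

*In particular, if $\lambda\|g\|_{\rm Lip}^2\le2\rho$, then Theorem 4.1(c) holds with $\eta_0$ in place of $\eta$.*

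The bias in Theorem 4.1(a) does not depend on $\mu_0$. For smaller steps, the same can be arranged in (2).

**Proposition 4.4.** *Let Assumptions 3.1 and 3.2 hold with $M<\alpha/2$. There is $\gamma_0>0$, independent of $\mu_0$, such that (2) holds with $C=10\sqrt2\,\beta s/\kappa$ for all $0<\gamma\le\gamma_0$.*

## 5 Discussion

The coupling of Zhang et al. (2020) already yields a vanishing bias, without their assumptions on moments and commutators. The mirror structure enters our proof of (2) only to identify the invariant law. The rest applies to the Euler scheme of any diffusion satisfying (5) with $M<\alpha$.

The hypotheses remain restrictive. In addition, $\beta$ typically grows like $1/\lambda$ when $g$ is nonsmooth, and this must be taken into account when $\gamma$ and $\lambda$ are tuned together.

# Appendix

## A Proofs of the Main Results

### A.1 Proof of Proposition 3.4

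For $h\in C_c^\infty(\mathbb R^d)$, the chain rule gives

$$e^{-V}\,(\mathcal Lh)\circ\nabla\varphi=\operatorname{div}\big(e^{-V}\,(\nabla h)\circ\nabla\varphi\big).$$

The vector field on the right is $C^1$ with compact support in $\mathcal X$. Hence $\int\mathcal Lh\,\mathrm d\nu=0$, and $\nu$ is invariant by Fact 2.3.

The moment bounds follow by the usual Lyapunov argument. Put $\theta=\sqrt{M/\alpha}$ and $v(y)=\alpha\|y-y_*\|^2$. By (5) and convexity of the square,

$$\|\sigma\|^2\le\big((1-\theta)s+\theta\sqrt v\big)^2\le(1-\theta)s^2+\theta v.\tag{6}$$

Since $\langle b(y),y-y_*\rangle\ge v(y)$, it follows that

$$\mathcal Lv\le2\alpha(\|\sigma\|^2-v)\le2\alpha(1-\theta)(s^2-v).$$

Choose a smooth, concave, nondecreasing $\chi$ with $\chi'(0)=1$ that vanishes on $[1,\infty)$. Then $h=n\chi(v/n)$ lies in $C_c^\infty(\mathbb R^d)$, and concavity gives $\mathcal Lh\le\chi'(v/n)\mathcal Lv$. Integrating against $\nu$ yields

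$$\int\chi'(v/n)\,v\,\mathrm d\nu\le s^2\int\chi'(v/n)\,\mathrm d\nu\le s^2.$$

As $n\to\infty$, monotone convergence gives $\int v\,\mathrm d\nu\le s^2$. Then (6) gives $\int\|\sigma\|^2\,\mathrm d\nu\le s^2$. ∎

### A.2 Proof of Theorem 4.1

Parts (a) and (b) are trivial if $r_0=\infty$, so assume $r_0<\infty$ in proving them.

**(a)** Couple $y_0$ with $Z_0\sim\nu$ so that $\|y_0-Z_0\|_{L^2}=r_0$. Solve (4) with a Brownian motion $B$ independent of this pair, and run the algorithm with $\xi_k=(B_{(k+1)\gamma}-B_{k\gamma})/\sqrt\gamma$.

By Proposition 3.4, $Z_u\sim\nu$ for every $u$, so $\|b(Z_u)\|_{L^2}\le\beta s/\sqrt\alpha$ and $\|\sigma(Z_u)\|_{L^2}\le s$. The Itô isometry and $\gamma\le\alpha/\beta^2$ then give

$$\|Z_u-Z_t\|_{L^2}\le\frac{\gamma\beta s}{\sqrt\alpha}+\sqrt{2\gamma}\,s\le\delta:=\frac52s\sqrt\gamma\qquad(t\le u\le t+\gamma).\tag{7}$$

Let $q=1-\kappa\gamma+\beta^2\gamma^2/2$, so that $0<q\le1-\kappa\gamma/2$. We show by induction that

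$$\|y_k-Z_{k\gamma}\|_{L^2}\le a_k:=q^kr_0+\frac{8\beta\delta}\kappa.\tag{8}$$

This proves (a), because $Z_{k\gamma}\sim\nu$.

The case $k=0$ is clear. Assume (8) for some $k$, write $t=k\gamma$ and $a=a_k$, and note that $a\ge\delta$. We have $y_{k+1}-Z_{t+\gamma}=A+N+R$, where

$$\begin{aligned}A&=y_k-Z_t-\gamma\big(b(y_k)-b(Z_t)\big),\\ N&=\sqrt2\int_t^{t+\gamma}\big(\sigma(y_k)-\sigma(Z_u)\big)\,\mathrm dB_u,\\ R&=\int_t^{t+\gamma}\big(b(Z_u)-b(Z_t)\big)\,\mathrm du.\end{aligned}$$

By (5), (7) and the Itô isometry,

$$\begin{aligned}\|A\|_{L^2}^2&\le(1-2\alpha\gamma+\beta^2\gamma^2)\,a^2,\\ \|N\|_{L^2}^2&\le2M\gamma(a+\delta)^2\le2M\gamma(a^2+3a\delta),\\ \|R\|_{L^2}&\le\beta\gamma\delta.\end{aligned}$$

The vector $A$ is determined at time $t$, and $N$ has conditional mean zero given the past at time $t$. They are therefore orthogonal in $L^2$, and

$$\|A+N\|_{L^2}^2\le(2q-1)a^2+6M\gamma a\delta\le(qa+3M\gamma\delta)^2.$$

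The last step is $a^2+2ac\le(a+c)^2$ with $c=(q-1)a+3M\gamma\delta$. Since $M\le\beta$ and $1-q\ge\kappa\gamma/2$, we conclude that

$$\|y_{k+1}-Z_{t+\gamma}\|_{L^2}\le qa_k+4\beta\gamma\delta\le a_{k+1}.$$

**(b)** Let $t=k\gamma$. The mean value theorem and $\beta^2\gamma\le\min\{1,\kappa\}$ give

$$q^k\le e^{-\kappa t+\beta^2\gamma t/2}\le e^{-\kappa t}+\frac{\beta^2\gamma t}2e^{-\kappa t/2}\le e^{-\kappa t}+\frac{\beta^2\gamma}\kappa\le e^{-\kappa t}+\frac{\beta\sqrt\gamma}\kappa.$$

Substitute this into (a).

**(c)** By (b) and two triangle inequalities,

$$\mathsf W_{2,\varphi}(\mu_k,\pi)\le e^{-\kappa\gamma k}\,\mathsf W_{2,\varphi}(\mu_0,\pi)+C\sqrt{2\gamma}+\big(1+e^{-\kappa\gamma k}\big)\mathsf W_{2,\varphi}(\pi_\lambda,\pi).\tag{9}$$

If $g$ is constant, then $\pi_\lambda=\pi$. Otherwise $\eta\lambda\|g\|_{\rm Lip}^2/\rho=\infty$, since $\nabla\varphi(\mathcal X)=\mathbb R^d$. In both cases (c) follows. ∎

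## B Complements

Nothing in this appendix is used in the proof of Theorem 4.1.

### B.1 Assumption 3.2(iii) Cannot Be Omitted

On $\mathbb R^2$, take $g=0$, $\psi=\|\cdot\|^2/2$ and

$$\varphi(x)=\tfrac12(x_1^2+16x_2^2),\qquad V(x)=f(x)=\varphi(x)+\tfrac12(x_1+4x_2)^2.$$

Both $V-\varphi$ and $3\varphi-V=\frac12(x_1-4x_2)^2$ are convex. All the numbered assumptions of Lau and Liu, read literally, hold with $\alpha=1$ and $M=0$.

Here $\nu$ is a centered Gaussian. The drift $b$ is linear, with eigenvectors $(1,-4)$ and $(1,4)$ and eigenvalues $1$ and $3$. Let the law of $y_0$ be $\nu$ translated by $(1,0)$, so that $r_0=1$. Then

$$\mathbb Ey_k=\tfrac12(1-\gamma)^k(1,-4)+\tfrac12(1-3\gamma)^k(1,4).$$

The distance $\mathsf W_2$ is at least the distance between the means. Take $\gamma=1/k$, keep only the second coordinate, and let $k\to\infty$. For any $\gamma_{\max}>0$ and finite $C$, inequality (2) would give $2(e^{-1}-e^{-3})\le\sqrt2\,e^{-1}$. This is false, since the left side exceeds $0.63$ and the right side is below $0.53$.

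### B.2 Proof of Proposition 4.3

We use two known inequalities.

- **Brascamp–Lieb** (Brascamp and Lieb, 1976; see Bobkov and Ledoux, 2000, for convex domains). Let $\mu\propto e^{-V}$ be a probability measure on an open convex set. Let $H$ be $C^2$ with positive definite Hessian, and let $V-H$ be convex. Then $\operatorname{Var}_\mu F\le\int\langle[\nabla^2H]^{-1}\nabla F,\nabla F\rangle\,\mathrm d\mu$ for bounded locally Lipschitz $F$. The usual statement has $V\in C^2$. This form follows by mollifying $V-H$ on relatively compact convex subsets and exhausting the domain.
- **Peyre** (2018, Theorem 1 of the arXiv version). For probability measures on $\mathbb R^d$, $\mathsf W_2(\nu,\nu')\le2\sup|\int h\,\mathrm d(\nu'-\nu)|$, where the supremum is over $C^1$ functions with $\|\nabla h\|_{L^2(\nu)}\le1$. By truncation, bounded $h$ suffice.

Put $\ell=\|g\|_{\rm Lip}$ and $\epsilon=\lambda\ell^2/(2\rho)$. As in Durmus et al. (2018) and Lau and Liu (2022), strong convexity of $\psi$ gives, on $\mathcal X$,

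$$g\ge g_\lambda\ge g+\inf_{r\ge0}\Big\{\frac{\rho r^2}{2\lambda}-\ell r\Big\}=g-\epsilon.$$

Hence the density of $\nu'=(\nabla\varphi)_\sharp\pi$ with respect to $\nu$ lies in $[e^{-\epsilon},e^\epsilon]$.

Let $w(y)=\|\sigma(y_*)\|+\sqrt M\|y-y_*\|$. By (6) and Proposition 3.4, $\|\sigma\|\le w$ and $\|w\|_{L^2(\nu)}\le s$. The Brascamp–Lieb inequality with $H=\alpha\varphi$, applied to $F\circ\nabla\varphi$, gives

$$\alpha\operatorname{Var}_\nu F\le\int\|\sigma\nabla F\|^2\,\mathrm d\nu\le\int w^2\|\nabla F\|^2\,\mathrm d\nu.$$

We now divide by the weight, a device from Bobkov and Ledoux (2009). Given a bounded $C^1$ function $h$ with $\|\nabla h\|_{L^2(\nu)}\le1$, choose $c$ so that $F=(h-c)/w$ has mean zero under $\nu$. Almost everywhere, $w\nabla F=\nabla h-F\nabla w$ and $\|\nabla w\|\le\sqrt M$. Hence

$$\sqrt\alpha\,\|F\|_{L^2(\nu)}\le1+\sqrt M\,\|F\|_{L^2(\nu)}.$$

By the density bound and Cauchy–Schwarz,

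$$\Big|\int h\,\mathrm d(\nu'-\nu)\Big|\le(e^\epsilon-1)\int w|F|\,\mathrm d\nu\le\frac{(e^\epsilon-1)\,s}{\sqrt\alpha-\sqrt M}.$$

Peyre's inequality gives the first claim. The second follows from (9), because $e^\epsilon-1\le2\epsilon$ for $0\le\epsilon\le1$. ∎

### B.3 Proof of Proposition 4.4

If $M>0$, take $\gamma_0=\min\{\kappa,2M\}/\beta^2$. Then $q\le1-(\alpha-2M)\gamma$, and Theorem 4.1(a) gives the claim.

If $M=0$, then $\nabla^2\varphi$ is a constant matrix $Q$ and $\mathcal X=\mathbb R^d$. Let $m$ and $Km$ be the smallest and largest eigenvalues of $Q$. The inner product $\langle u,u'\rangle_\circ=\langle u,(I+mQ^{-1})u'\rangle$ satisfies $\|u\|\le\|u\|_\circ\le\sqrt2\|u\|$.

For $u=y-z$, put $j=b(y)-b(z)-\alpha u$. By (5), $\langle j,u\rangle\ge0$ and $\|j\|\le\beta\|u\|$. The vector $j$ is the increment of $\nabla(V-\alpha\varphi)$ between two points that differ by $Q^{-1}u$, so this gradient is $\beta Km$-Lipschitz.

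A convex function $G$ on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies $\langle\nabla G(x)-\nabla G(x'),x-x'\rangle\ge\|\nabla G(x)-\nabla G(x')\|^2/L$ (Baillon and Haddad, 1977). Therefore

$$\langle j,u\rangle_\circ\ge m\langle j,Q^{-1}u\rangle\ge\frac{\|j\|^2}{\beta K}\ge\frac{\|j\|_\circ^2}{2\beta K}.$$

Take $\gamma_0=\min\{\alpha/\beta^2,\ 1/(\alpha+\beta K)\}$. For $\gamma\le\gamma_0$, expanding the square gives

$$\|(1-\alpha\gamma)u-\gamma j\|_\circ\le(1-\alpha\gamma)\|u\|_\circ.$$

Since $\sigma$ is constant, two copies of the algorithm driven by the same noise thus satisfy $\|y_k-y_k'\|\le\sqrt2\,e^{-\alpha\gamma k}\|y_0-y_0'\|$. Couple $y_0$ optimally with $y_0'\sim\nu$. By Theorem 4.1(a), the law of $y_k'$ is within $20\beta s\sqrt\gamma/\kappa$ of $\nu$ in $\mathsf W_2$. The triangle inequality gives (2). ∎
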